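\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}
\title{Strong Approximation for the Control of a Random Walk\\ with Distinct Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study how closely the controlled diffusion of McNamara's foraging model describes the whole path of a forager who makes $n$ choices among finitely many prey types with bounded, nondegenerate rewards. If all types share one drift-diffusion pair, the two models can be coupled with uniform error $O(n^{-1/2}\log^2 n)$, with high probability. This follows from a Koml\'os--Major--Tusn\'ady type theorem for every martingale in $\bR^d$ with bounded increments and identity conditional covariance. No independence or mixing is assumed. For arbitrary pairs, in one dimension, we construct couplings in both directions with error $O(n^{-1/3}\log n)$, and we show that the exponent $1/3$ is optimal. For two driftless integer-valued types with different variances, the more variable of which has nonzero third moment, there are path events whose maximal probabilities in the two models differ by at least $n^{-1/3}$, even when the diffusion may miss the event by $n^{-1/3}(\log n)^{-6}$.

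\section{Introduction}

This paper concerns the control problem of McNamara \cite{McN}, in which a forager switches among prey types $i=1,\dots,\ell$ with drift and diffusion coefficients $(\mu_i,\sigma_i)$. Under a control $\alpha$, its energy gain is
\begin{equation}\label{diff}
X_t=\int_0^t\mu_{\alpha_s}\dd s+\int_0^t\sigma_{\alpha_s}\dd B_s,\qquad 0\le t\le1.
\end{equation}
For two types, McNamara found the control that maximizes $\bP(X_1\ge a)$. Chen, Wu and Zhou \cite{CWZ} computed the transition density of the optimal state process and the value function.

An animal, however, eats discrete meals. After $k$ of its $n$ meals it has gained
\begin{equation}\label{walk}
X^n_{k/n}=\sum_{j<k}\Big(\frac{\mu_{\alpha_j}}{n}+\frac{\xi_{j+1}}{\sqrt n}\Big),
\end{equation}
where $\xi_{j+1}$ is drawn from a centered law with variance $\sigma_{\alpha_j}^2$. Its fate also depends on the whole path, since it may starve before the final time; see Houston and McNamara \cite{HM}. It is therefore natural to ask how well \eqref{diff} approximates \eqref{walk}, simultaneously for all strategies and all path events. The same question is the rate problem for the invariance principle under volatility uncertainty.

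Much is known about the final value $X_1^n$. Chen, Epstein and Zhang \cite{CEZ} obtained oscillating Brownian motion as a limit in bandit problems. For Lipschitz functions of the final value, Krylov \cite{Kry} proved the rate $n^{-1/6}$ in Peng's central limit theorem, and Song \cite{Song} proved the rate $n^{-1/2}\log n$ in the nondegenerate one-dimensional case. Fang, Koike and Su \cite{FKS} give Wasserstein rates for the final value of a martingale.

Less is known about paths. For independent steps with exponential moments, Koml\'os, Major and Tusn\'ady \cite{KMT} coupled the unscaled walk to a Brownian motion with the optimal error $O(\log n)$, and Zaitsev \cite{Zai} did so in $\bR^d$. Berkes, Liu and Wu \cite{BLW} and Merlev\`ede and Rio \cite{MR} obtained optimal rates for weakly dependent functions of independent variables and for geometrically ergodic Markov chains, respectively. A strategy may depend on the past in an arbitrary way, so these results do not apply. For general martingales the standard tool is the Skorokhod embedding \cite{Str,HH}, whose error is of order $n^{1/4}$ up to logarithms \cite{Kie}. This corresponds to the rate $n^{-1/4}$ in \eqref{walk}. For controlled volatility, convergence was proved by Dolinsky, Nutz and Soner \cite{DNS}, and rates of about $n^{-1/8}$ for path-dependent rewards by Dolinsky \cite{Dol} and Tan \cite{Tan}.

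Our aim is to find the correct exponents for bounded rewards. We first show that a martingale in $\bR^d$ with bounded increments and identity conditional covariance stays within $O(\log^2n)$ of a Brownian motion with high probability. Diffusive fluctuations of the accumulated covariance are also allowed (Theorem \ref{kmt}). To our knowledge, this is the first polylogarithmic bound that uses only the martingale structure. It gives the exponent $1/2$ when all prey types have the same pair $(\mu,\sigma)$. The proof adds small predictable corrections to the martingale, one for each dyadic scale, which make the joint quadratic variation of all its values almost deterministic.

For distinct dynamics in one dimension we obtain the rate $n^{-1/3}\log n$, by steering the clock of the Skorokhod embedding (Theorem \ref{upper}). We then show that the exponent $1/3$ cannot be improved. This is so for every pair of driftless integer-valued types with $\sigma_1<\sigma_2$ in which the second has nonzero third moment (Theorem \ref{lower}). The reason is that a forager with two volatilities can write its exact position into its path, and any diffusion that stays close must reveal the same information.

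Section 2 fixes the models and collects some tools. Sections 3 and 4 treat a single dynamics and distinct dynamics, respectively. Section 5 gives examples. In Section 6 we compare the value functions and prove the lower bound.

\section{Preliminaries}

Throughout, $n\ge3$, $\Lambda=\log n$, and $p\ge1$ is fixed. For $i=1,\dots,\ell$, let $\mu_i\in\bR$ and let $\nu_i$ be a centered law with bounded support and variance $\sigma_i^2>0$.

A \emph{controlled diffusion} is a process \eqref{diff} on any filtered space satisfying the usual conditions, where $B$ is a Brownian motion and $\alpha$ is progressively measurable with values in $\{1,\dots,\ell\}$. A \emph{controlled walk} is the linear interpolation of \eqref{walk}, where $(\alpha_k)$ and $(\xi_k)$ are adapted to some filtration $(\cF_k)$ and $\xi_{k+1}$ has conditional law $\nu_{\alpha_k}$ given $\cF_k$.

We write $\|\cdot\|_\infty$ for the uniform norm and $\|\cdot\|$ for the operator norm. To couple two processes is to realize copies of them on one probability space. Constants $C,c>0$ may change from line to line. They depend only on $p$, on the dimension and, when the control model is in use, on $(\mu_i,\nu_i)_{i\le\ell}$.

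We use Azuma's inequality and two of its standard relatives \cite{dlP,RY}. Suppose that martingale differences $D_k$ satisfy $\bE[|D_k|^r\mid\cF_{k-1}]\le\frac12r!\,\kappa^{r-2}w_k$ for all integers $r\ge2$, with $w_k$ predictable. Then
\begin{equation}\label{bern}
\bP\Big(\Big|\sum D_k\Big|\ge x,\ \sum w_k\le w\Big)\le2\exp\Big(-\frac{x^2}{2(w+\kappa x)}\Big).
\end{equation}
For a real continuous local martingale $M$ with $M_0=0$,
\begin{equation}\label{expo}
\bP\Big(\sup_{s\le t}|M_s|\ge x,\ \qv M_t\le w\Big)\le2e^{-x^2/(2w)}.
\end{equation}

For a martingale $S_k=\xi_1+\dots+\xi_k$ in $\bR^d$, put $\qv S_k=\sum_{j\le k}\bE[\xi_j\xi_j^\top\mid\cF_{j-1}]$. The next two lemmas are familiar devices; see, for example, Eldan, Mikulincer and Zhai \cite{EMZ} for martingale embeddings in the central limit theorem.

\begin{lemma}\label{interp}
Let $|\xi_k|\le b$ for $k\le n$. There are a copy of $(S,\qv S)$ and a continuous martingale $M$ on $[0,n]$ with $M_k=S_k$, such that each entry $D_k$ of
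$$(\qv M_k-\qv M_{k-1})-(\qv S_k-\qv S_{k-1})$$
is a martingale difference satisfying the hypothesis of \eqref{bern} with $\kappa=2b^2$ and $w_k=8b^2\operatorname{tr}(\qv S_k-\qv S_{k-1})$.
\end{lemma}

\begin{proof}
Let $\pi_k$ be the conditional law of $\xi_k$ given $\cF_{k-1}$. Take a Brownian motion $W$ and independent uniform variables $U_k$. Generate a copy of the sequence $(\pi_k,\xi_k)$ recursively, using $U_k$ to sample $\pi_k$ given the earlier terms, and $W_k-W_{k-1}$ to sample $\xi_k$ from $\pi_k$. Let $(\cF_t)$ now be the filtration of $W$, enlarged at time zero by all the $U_k$. Then $M_t=\bE[S_n\mid\cF_t]$ is continuous, $M_k=S_k$, and the $D_k$ are martingale differences.

For $k-1\le t\le k$, put $q_t=\operatorname{tr}(\qv M_t-\qv M_{k-1})$. We have $\bE[q_k-q_t\mid\cF_t]\le\bE[|\xi_k|^2\mid\cF_t]\le b^2$. Write $q_k^r=r!\int_{t_1<\dots<t_r}\dd q_{t_1}\cdots\dd q_{t_r}$ and condition successively. This gives
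$$\bE[q_k^r\mid\cF_{k-1}]\le r!\,b^{2r-2}\,\bE[q_k\mid\cF_{k-1}].$$
Since $\bE[|D_k|^r\mid\cF_{k-1}]\le2^r\bE[q_k^r\mid\cF_{k-1}]$, the claim follows.
\end{proof}

\begin{lemma}\label{complete}
Let $Y$ be a continuous local martingale on $[0,m]$ in a Euclidean space, with $Y_0=0$, and let $\Sigma\ge0$ be a deterministic matrix. Put $\zeta=m\wedge\inf\{t:\qv Y_t\not\le\Sigma\}$. If $\Gamma$ is an independent standard Gaussian vector, then $Y_\zeta+(\Sigma-\qv Y_\zeta)^{1/2}\Gamma$ has law $N(0,\Sigma)$.
\end{lemma}

\begin{proof}
By continuity, $\qv Y_\zeta\le\Sigma$. The characteristic function at $g$ equals
$$e^{-g^\top\Sigma g/2}\,\bE\exp\big(\mathrm{i}\,g^\top Y_\zeta+\tfrac12g^\top\qv Y_\zeta\, g\big).$$
The expectation is $1$, because the stopped exponential local martingale is bounded.
\end{proof}

\section{Strong approximation for a single dynamics}

We begin with a deterministic construction. Let $m=2^L$ with $L\ge1$. Let $\mathbb H$ be the space of functions $\{1,\dots,m\}\to\bR^d$, with Euclidean inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For $0\le j\le L$, the \emph{$j$-blocks} are the consecutive intervals of length $2^j$ that partition $\{1,\dots,m\}$.

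Define $(Q_jg)(k)$ as the average of $g$ over the $j$-block \emph{preceding} the one that contains $k$, and as $0$ on the first block. The adjoint $Q_j^*$ averages over the following block, and gives $0$ on the last block. Note that $\|Q_j\|\le1$ and $Q_L=0$. For $g\in\mathbb H$ set
$$g_{-1}=g,\qquad g_j=Q_j^*g\quad(0\le j\le L),\qquad f_j=g_j-g_{j+1}\quad(-1\le j<L).$$
With $j^+=\max(j,0)$, the function $f_j$ is constant on $j^+$-blocks. Put
\begin{equation}\label{Rdef}
\varphi_j=2^{-j^+/2}|f_j|,\qquad R(g)=(L+1)\sum_{j=-1}^{L-1}\varphi_j^2 .
\end{equation}
Then $R$ is a nonnegative quadratic form on $\mathbb H$.

Suppose $g=e\mathbf 1_{[1,t]}$, where $e\in\bR^d$ is a unit vector. Each $g_j(k)$ lies on the segment $[0,e]$, and $g_j=g$ outside $(t-2^{j+1},t]$. Thus $|f_j|^2\le2^{j+2}$, and
\begin{equation}\label{Rstep}
R(e\mathbf 1_{[1,t]})\le4(L+1)^2 .
\end{equation}

Let $N_1,\dots,N_m$ be symmetric $d\times d$ matrices, and write $(Ng)(k)=N_kg(k)$. Define the correction $\psi=\sum_{j=-1}^{L-1}\psi_j$ of $g$ by
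\begin{equation}\label{psi}
\begin{aligned}
\psi_{-1}&=-Q_0Nf_{-1}-Q_0N\psi_{-1},\\
\psi_j&=-\tfrac12(Q_j+Q_{j+1})Nf_j-Q_jN\psi_j,\qquad 0\le j<L.
\end{aligned}
\end{equation}
Each $Q_j$ uses only strictly earlier indices. Hence \eqref{psi} has a unique solution, which is linear in $g$, and $\psi(k)$ depends only on $g$ and $N_1,\dots,N_{k-1}$. The formula may be viewed as a causal version of Bony's paraproduct decomposition \cite{Bony}.

\begin{lemma}\label{key}
Suppose that
\begin{equation}\label{small}
\Big\|\sum_{k\in J}N_k\Big\|\le\tfrac14\,2^{j/2}\quad\text{for every $j$-block $J$ and every $0\le j\le L$.}
\end{equation}
Then, for every $g\in\mathbb H$,
$$(\psi,(I+N)\psi)\le R(g),\qquad \big|(g+\psi,(I+N)(g+\psi))-|g|^2\big|\le R(g).$$
\end{lemma}

\begin{proof}
Let $E_j$ be the orthogonal projection onto the functions that are constant on $j$-blocks. Condition \eqref{small} says that
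\begin{equation}\label{ENE}
\|E_jNE_j\|\le\tfrac14\,2^{-j/2}.
\end{equation}
In particular $\|N\|\le1/4$. We have $Q_j=Q_jE_j$, $Q_{j+1}=Q_{j+1}E_j$ and $f_j=E_{j^+}f_j$. So \eqref{psi} gives $|\psi_j|\le\frac14\varphi_j+\frac14|\psi_j|$, that is,
\begin{equation}\label{psibound}
|\psi_j|\le\varphi_j/3,\qquad -1\le j<L.
\end{equation}

Next take the inner product of \eqref{psi} with $g$, and use $Q_j^*g=g_j$ and the symmetry of $N$. For $j\ge0$ we get
$$2(g,(I+N)\psi_j)=-(g_j,Ng_j)+(g_{j+1},Ng_{j+1})+2(g-g_j,N\psi_j),$$
while
$$2(g,(I+N)\psi_{-1})=-2(g_0,Nf_{-1})+2(f_{-1},N\psi_{-1}).$$
The quadratic terms telescope, since $g_L=0$. Moreover,
$$(g,Ng)-2(g_0,Nf_{-1})-(g_0,Ng_0)=(f_{-1},Nf_{-1}),\qquad g-g_j=\sum_{i<j}f_i.$$
Therefore
\begin{align*}
(g+\psi,(I+N)(g+\psi))-|g|^2
={}&(f_{-1},Nf_{-1})+2(f_{-1},N\psi_{-1})\\
&+2\sum_{-1\le i<j<L}(f_i,N\psi_j)+(\psi,(I+N)\psi).
\end{align*}
The function $\psi_j$ is constant on $j^+$-blocks. For $i\le j$, both $f_i$ and $\psi_j$ are thus constant on $i^+$-blocks, and \eqref{ENE} yields $|(f_i,N\psi_j)|\le\frac14\varphi_i|\psi_j|$.

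Put $s=\sum_j\varphi_j$. By \eqref{psibound}, the last term above is at most $5s^2/36$. The whole right-hand side is at most $(\frac14+\frac16+\frac5{36})s^2\le s^2$ in absolute value. Finally, $s^2\le R(g)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{cont}
Let $M$ be a continuous local martingale in $\bR^d$ on $[0,m]$ with $M_0=0$. Let $E$ be the event that $N_k=\qv M_k-\qv M_{k-1}-I$ satisfies \eqref{small}. On an extension of the probability space there is a standard Brownian motion $B$ such that, for all $x\ge1$,
$$\bP\Big(E\cap\Big\{\max_{k\le m}|M_k-B_k|>CL\sqrt x\Big\}\Big)\le6dm\,e^{-x},$$
where $C$ depends only on $d$.
\end{proposition}

\begin{proof}
The correction $\psi(k)$ is $\cF_{k-1}$-measurable and linear in $g$. So
$$(g,Y_t)=\int_0^t(g+\psi)(\lceil s\rceil)\cdot\dd M_s,\qquad g\in\mathbb H,$$
defines a continuous local martingale $Y$ in $\mathbb H$, and
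$$(g,\qv Y_mg)=(g+\psi,(I+N)(g+\psi)).$$
Identify $R$ with its matrix. By Lemma \ref{key}, $I-R\le\qv Y_m\le I+R$ on $E$.

Apply Lemma \ref{complete} with $\Sigma=I+R$. The vector
$$G=Y_\zeta+(I+R-\qv Y_\zeta)^{1/2}\Gamma$$
has law $N(0,I+R)$. On a further extension we can write $G=G'+G''$, with $G'\sim N(0,I)$ and $G''\sim N(0,R)$. Set $B_k=\sum_{j\le k}G'(j)$, and interpolate with independent Brownian bridges.

Let $e$ be a coordinate vector and $g=e\mathbf 1_{[1,k]}$. On $E$ we have $\zeta=m$, and hence
$$e\cdot(B_k-M_k)=\int_0^m\psi(\lceil s\rceil)\cdot\dd M_s+\big(g,(I+R-\qv Y_m)^{1/2}\Gamma\big)-(g,G'').$$
On $E$, the first term has quadratic variation at most $R(g)$, and the second is conditionally Gaussian with variance at most $2R(g)$. The third is Gaussian with variance $R(g)$. Now use \eqref{Rstep}, \eqref{expo} and a union bound.
\end{proof}

\begin{theorem}\label{kmt}
Let $(S_k)_{k\le n}$ be a martingale in $\bR^d$ with $S_0=0$ and $|S_k-S_{k-1}|\le b$, where $b\ge1$. Let $E_0$ be the event that
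\begin{equation}\label{fluct}
\|\qv S_k-\qv S_j-(k-j)I\|\le b\sqrt{(k-j)\Lambda}+b^2\Lambda\quad\text{for all }0\le j<k\le n.
\end{equation}
Then $S$ can be coupled with a standard Brownian motion $B$ so that
$$\bP\Big(\max_{k\le n}|S_k-B_k|>Cb\log^2n\Big)\le n^{-p}+\bP(E_0^c),$$
where $C$ depends only on $d$ and $p$. The last term vanishes if every increment has conditional covariance $I$.
\end{theorem}

\begin{proof}
Take $M$ from Lemma \ref{interp}, and continue it after time $n$ by an independent Brownian motion. On $E_0$ we have $\operatorname{tr}(\qv S_k-\qv S_j)\le2d(k-j+b^2\Lambda)$. Apply \eqref{bern} to each entry and each interval. We find $C_1\ge1$ such that, outside an event of probability at most $\bP(E_0^c)+n^{-p}/2$,
\begin{equation}\label{Mfluct}
\|\qv M_k-\qv M_j-(k-j)I\|\le C_1\big(b\sqrt{(k-j)\Lambda}+b^2\Lambda\big)
\end{equation}
for all integers $0\le j<k$.

Let $h=\lceil64C_1^2b^2\Lambda\rceil$. For $k-j\ge h$, the right-hand side of \eqref{Mfluct} is at most $\frac14\sqrt{h(k-j)}$. Hence \eqref{Mfluct} implies \eqref{small} for the martingale $h^{-1/2}M_{ht}$. Apply Proposition \ref{cont} to it, with $n\le m<2n$ and $x=C\Lambda$. After rescaling, we obtain a Brownian motion $B$ with
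$$\max_{k\le m}|M_{kh}-B_{kh}|\le C\sqrt h\,\Lambda^{3/2}\le Cb\Lambda^2,$$
outside a further event of probability $n^{-p}/4$. By \eqref{Mfluct} and \eqref{expo}, outside one more event of probability $n^{-p}/4$, both $M$ and $B$ oscillate by at most $C\sqrt{h\Lambda}$ on each interval $[kh,(k+1)h]$ with $k<m$.
\end{proof}

\begin{corollary}\label{single}
Suppose that $(\mu_i,\sigma_i)=(\mu,\sigma)$ for all $i$. Then every controlled walk can be coupled with $X_t=\mu t+\sigma B_t$ so that
$$\bP\big(\|X^n-X\|_\infty>Cn^{-1/2}\log^2n\big)\le n^{-p}.$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{kmt}, with $p+1$ in place of $p$, to $\sigma^{-1}\sum_{j\le k}\xi_j$. Use \eqref{expo} between integer times, and rescale.
\end{proof}

\section{Strong approximation for distinct dynamics}

The Brownian motion constructed above depends on the future of the walk, so it cannot be used to carry an adapted control. In this section both models are driven by a common Brownian motion. We multiply time by $n$ and space by $\sqrt n$, so that the horizon is $n$ and the drifts are $\mu_i/\sqrt n$.

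For each $i$, fix a Brownian stopping rule that embeds $\nu_i$, has mean $\sigma_i^2$, and keeps the stopped path in a bounded interval \cite{Dub}. These stopping times have exponential moments.

Let $\beta$ be a Brownian motion in a filtration $(\cH_u)$, and put $\varepsilon=n^{-1/3}/2$ and $T_0=0$. Given the stopping time $T_k$ and an $\cH_{T_k}$-measurable type $\alpha_k$, define
$$v_k=\sum_{j<k}\sigma_{\alpha_j}^2,\qquad Z_k=T_k-v_k,\qquad c_k=1-\varepsilon\operatorname{sgn}Z_k .$$
Apply the rule for type $\alpha_k$ to the Brownian motion
$$u\mapsto c_k^{-1/2}\big(\beta(T_k+c_ku)-\beta(T_k)\big).$$
Call the stopping time $\theta_{k+1}$ and the stopped value $\xi_{k+1}$, and set $T_{k+1}=T_k+c_k\theta_{k+1}$. By the strong Markov property, $(\alpha_k,\xi_k)$ defines a controlled walk in the filtration $(\cH_{T_k})$. We call this the \emph{steered embedding}, since $c_k$ pushes the clock $T_k$ toward its nominal value $v_k$.

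\begin{lemma}\label{clock}
For any choice of the types, with probability at least $1-n^{-p}/2$,
\begin{equation}\label{clockb}
\max_{k\le n}|T_k-v_k|\le Cn^{1/3}\Lambda,\qquad
\max_{k\le n}\Big|\beta(T_k)-\sum_{j\le k}\xi_j\Big|\le Cn^{1/6}\sqrt\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Given $\cH_{T_k}$, the increment $Z_{k+1}-Z_k$ has mean $-\varepsilon\sigma_{\alpha_k}^2\operatorname{sgn}Z_k$ and a uniformly bounded exponential moment. We use
$$\cosh(u+v)\le\cosh u+v\sinh u+\tfrac12v^2e^{|v|}\cosh u.$$
For $\lambda=c\varepsilon$ with $c$ small enough, it gives
\begin{align*}
\bE[\cosh(\lambda Z_{k+1})\mid\cH_{T_k}]
&\le(1+C\lambda^2)\cosh(\lambda Z_k)-\lambda\varepsilon\min_i\sigma_i^2\,|\sinh(\lambda Z_k)|\\
&\le\cosh(\lambda Z_k)+C,
\end{align*}
because $\cosh u-|\sinh u|\le1$. Thus $\bE\cosh(\lambda Z_k)\le Cn$. Markov's inequality and a union bound give the first estimate.

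The difference in the second estimate equals $\sum_{j<k}(\sqrt{c_j}-1)\xi_{j+1}$. This is a martingale with increments bounded by $C\varepsilon$, so Azuma's inequality applies.
\end{proof}

\begin{theorem}\label{upper}
Let the laws $\nu_1,\dots,\nu_\ell$ be centered and bounded, with positive variances, and let $\mu_1,\dots,\mu_\ell\in\bR$. For every controlled walk $X^n$ there is a controlled diffusion $X$, and for every controlled diffusion $X$ there is a controlled walk $X^n$, such that under a suitable coupling
$$\bP\big(\|X^n-X\|_\infty>Cn^{-1/3}\log n\big)\le n^{-p}.$$
\end{theorem}

\begin{proof}
In each direction the second process copies the types of the first with a delay $D=\lceil C_2n^{1/3}\Lambda\rceil$, where $C_2$ is a large constant. We denote the types of the walk by $\alpha_k$ and the control of the diffusion by $\gamma_t$. The clock of the diffusion is $\tau_t=\int_0^t\sigma_{\gamma_s}^2\dd s$.

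\emph{From the walk to the diffusion.} Without changing the law of the walk, we may assume that $\alpha_k$ is a function of the earlier types and rewards and of an independent uniform variable. Put these uniform variables in $\cH_0$, and realize the walk by the steered embedding.

Define $\gamma$ recursively. On $[k,k+1)$, let $\gamma=\alpha_{k-D}$ if $k\ge D$ and $T_{k-D}\le\tau_k$, and let $\gamma=1$ otherwise. This value is $\cH_{\tau_k}$-measurable, so each $\tau_t$ is a bounded stopping time. In the filtration $(\cH_{\tau_t})$, the process $\beta(\tau_t)$ is a continuous martingale with quadratic variation $\tau_t$. By L\'evy's characterization,
$$\beta(\tau_t)+n^{-1/2}\int_0^t\mu_{\gamma_s}\dd s$$
is a controlled diffusion.

Suppose that \eqref{clockb} holds and that the copying has succeeded at steps $D,\dots,k-1$. Then $\tau_k=D\sigma_1^2+v_{k-D}\ge T_{k-D}$, if $C_2$ is large. By induction, the copying succeeds at every step $k\ge D$.

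\emph{From the diffusion to the walk.} Continue the diffusion after time $n$ with type $1$. By the Dambis--Dubins--Schwarz theorem \cite{RY}, its martingale part is $\beta(\tau_t)$, where $\beta$ is a Brownian motion in the time-changed filtration $(\cH_u)$. Each $\tau_t$ is a stopping time of that filtration, and the control up to time $t$ is $\cH_{\tau_t}$-measurable.

We first round the control. Let $\hat\gamma_k$ be the smallest $i$ that maximizes
$$\int_0^{k+1}\mathbf 1_{\{\gamma_s=i\}}\dd s-\#\{j<k:\hat\gamma_j=i\}.$$
These numbers sum to $1$, so their maximum is positive. By induction, all the differences $\int_0^k\mathbf 1_{\{\gamma_s=i\}}\dd s-\#\{j<k:\hat\gamma_j=i\}$ exceed $-1$. As they sum to zero, they are bounded by $\ell$.

Now run the steered embedding in $\beta$. Let $\alpha_k=\hat\gamma_{k-D}$ if $k\ge D$ and $\tau_{k-D+1}\le T_k$, and let $\alpha_k=1$ otherwise. This choice is $\cH_{T_k}$-measurable. If \eqref{clockb} holds and the copying has succeeded before step $k$, then
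$$T_k\ge v_k-Cn^{1/3}\Lambda\ge D\sigma_1^2+\tau_{k-D+1}-C-Cn^{1/3}\Lambda\ge\tau_{k-D+1}.$$
So the copying again succeeds at every step $k\ge D$.

\emph{The error.} In both constructions, on the event \eqref{clockb}, the times that the two processes have spent in each type differ by at most $CD$. The drift terms therefore differ by at most $CD/\sqrt n$, and $|\tau_t-T_k|\le CD$ for $k\le t\le k+1\le n$. By \eqref{expo}, with probability at least $1-n^{-p}/2$, the oscillation of $\beta$ on every subinterval of $[0,Cn]$ of length $CD$ is at most $C\sqrt{D\Lambda}$. Together with \eqref{clockb}, this bounds the distance between the two paths by $Cn^{1/6}\Lambda$. It remains to divide by $\sqrt n$.
\end{proof}

\section{Examples}

The following examples relate our results to earlier ones.

\medskip
{\it Example} 5.1. For independent, bounded, centered vectors with identity covariance, Theorem \ref{kmt} gives the error $O(\log^2n)$. The optimal order is $\log n$ \cite{KMT,Zai}, so the bound for martingales is off by at most one logarithm.

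\medskip
{\it Example} 5.2. Let $(\xi_k)$ be martingale differences with conditional covariance $I$ and $\bE[e^{|\xi_k|/b_0}\mid\cF_{k-1}]\le2$. Replace $\xi_k$ by $\xi_k\mathbf 1_{\{|\xi_k|\le b/2\}}$ minus its conditional mean, where $b=C\Lambda$. If $C$ is large, no increment is truncated with probability at least $1-n^{-p}$, and each conditional mean and covariance changes by at most $1/n$. So \eqref{fluct} holds surely. Theorem \ref{kmt} gives the error $O(\log^3n)$ with probability at least $1-2n^{-p}$, with a constant that also depends on $b_0$.

\medskip
{\it Example} 5.3. Let $\ell=2$, $\sigma_1<\sigma_2$ and $\mu_1/\sigma_1=\mu_2/\sigma_2$. The optimal state process for the target $[a,\infty)$ uses type $2$ below $a$ and type $1$ above $a$ \cite{McN,CWZ}. By Theorem \ref{upper}, the discrete forager has a randomized strategy whose whole path stays within $Cn^{-1/3}\log n$ of this process, with probability at least $1-n^{-p}$.

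\section{The control problem}

For a Borel set $A\subset C[0,1]$, define the value functions
$$V(A)=\sup\bP(X\in A),\qquad V_n(A)=\sup\bP(X^n\in A),$$
where the suprema run over controlled diffusions and controlled walks, respectively. Let $A^\rho$ be the set of paths at uniform distance at most $\rho$ from $A$.

\begin{theorem}\label{values}
Under the assumptions of Theorem \ref{upper}, let $\rho_n=Cn^{-1/3}\log n$. For every Borel set $A$,
$$V_n(A)\le V(A^{\rho_n})+n^{-p},\qquad V(A)\le V_n(A^{\rho_n})+n^{-p}.$$
For every functional $F$ that is $1$-Lipschitz in the uniform norm,
$$\big|\sup\bE F(X^n)-\sup\bE F(X)\big|\le C\rho_n.$$
If all the pairs $(\mu_i,\sigma_i)$ coincide, the same holds with $\rho_n=Cn^{-1/2}\log^2n$.
\end{theorem}

\begin{proof}
Use the couplings of Theorem \ref{upper} and Corollary \ref{single}. For the second claim, note that $\|X\|_\infty$ and $\|X^n\|_\infty$ are bounded in $L^2$. The exceptional event thus contributes at most $Cn^{-p/2}$.
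\end{proof}

We now show that the exponent $1/3$ is optimal for events, and hence also in Theorem \ref{upper}.

\begin{theorem}\label{lower}
Let $\ell=2$, $\mu_1=\mu_2=0$ and $0<\sigma_1<\sigma_2$. Suppose that $\nu_1$ and $\nu_2$ are centered, bounded and integer-valued, and that $\kappa=\int y^3\nu_2(\dd y)\ne0$. Put $r_n=n^{-1/3}(\log n)^{-6}$. For all large $n$ there is a closed set $A_n\subset C[0,1]$ such that
$$V_n(A_n)\ge V(A_n^{r_n})+n^{-1/3}.$$
\end{theorem}

\begin{proof}
We work on $[0,n]$ as in Section 4, and write $S$ for the walk and $X$ for a controlled diffusion. A probability is called \emph{negligible} if it decays faster than every power of $n$. Set
$$\delta=r_n\sqrt n=n^{1/6}\Lambda^{-6},\quad U=\delta\Lambda^3,\quad m=\lceil U^4\Lambda^2\rceil,\quad J=\lceil U^2\Lambda^4\rceil,\quad K=\Lambda^2J\sqrt m .$$
Then
\begin{equation}\label{param}
Jm\sim n\Lambda^{-12},\qquad J/K\sim n^{-1/3}\Lambda^3 .
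\end{equation}
Let $n'=\lfloor n/2\rfloor$.

\emph{Step 1: a strategy that announces its position.} Every possible value of $S$ can be encoded by a word of a fixed length $O(\Lambda)$ in the letters $1,2$. The walk transmits a letter by using that type during a window. Each window consists of $\lceil\Lambda^2\rceil$ intervals of length $w_0=\lceil\delta^2\Lambda\rceil$. A word then takes $w$ steps, where
$$w\le C\delta^2\Lambda^4\le C\Lambda^{-3}\sqrt m.$$
Put $t_j=jm$ and $s_j=t_j+w$ for $0\le j\le J$. By \eqref{param}, $s_J\le n'$ for large $n$. During $[t_j,s_j]$ the walk transmits $S_{t_j}$. At all other times before $n'$ it uses type $2$.

We read a message from any continuous path $x$ as follows. In each window, compute the root mean square of the increments of $x$ over its intervals, and divide by $\sqrt{w_0}$. Read the letter $2$ if this statistic exceeds $(\sigma_1+\sigma_2)/2$, and $1$ otherwise. Let $\hat S_j(x)$ be the integer read on $[t_j,s_j]$, with the value $0$ for a word that encodes nothing. It depends only on $x$ up to time $s_j$.

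By Hoeffding's inequality, the increments of $S$ over the intervals, divided by $\sqrt{w_0}$, are uniformly sub-Gaussian. Apply \eqref{bern} to their centered squares, and Azuma's inequality to $S_{s_j}-S_{t_j}$. Outside an event of negligible probability, the following hold:
\begin{itemize}
\item[(a)] in every window, the statistic of $S$ is within $(\sigma_2-\sigma_1)/4$ of the standard deviation of the type in use;
\item[(b)] $|S_{s_j}-S_{t_j}|\le U/2$ for $0\le j\le J$.
\end{itemize}
Moving a path by at most $\delta$ changes each statistic by at most $2\delta/\sqrt{w_0}=o(1)$. So if (a) and (b) hold and $|x-S|\le\delta$ on $[0,n']$, then
\begin{equation}\label{decode}
\hat S_j(x)=S_{t_j},\qquad |x_{s_j}-S_{t_j}|\le U,\qquad 0\le j\le J.
\end{equation}

\emph{Step 2: a score that rewards skewness.} Let $G$ be standard normal. Choose a smooth convex function $\phi$ such that $\phi''$ is not identically zero and has compact support in $\{y:\kappa y>0\}$. By adding a linear function, we arrange that $\bE\phi'(\sigma_2G)=0$. Gaussian integration by parts gives
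$$\eta:=\frac\kappa6\,\bE\phi'''(\sigma_2G)=\frac{\kappa}{6\sigma_2}\,\bE[G\phi''(\sigma_2G)]>0.$$
Put $f(y)=\sqrt m\,\phi(y/\sqrt m)$ and $\bar f(y)=\bE f(y+\sigma_2\sqrt m\,G)$. Then $\|f^{(k)}\|_\infty\le Cm^{(1-k)/2}$ for $1\le k\le6$, and $\bar f'(0)=0$.

Let $\Delta_j=S_{t_j}-S_{t_{j-1}}$. Given $\cF_{t_{j-1}}$, this is a sum of $m$ independent, bounded, centered variables. Their variances add up to $v=\sigma_2^2m+O(w)$, and their third moments to $\kappa'=\kappa m+O(w)$. Replace them one at a time by Gaussian variables, expanding $f$ to third order. Then apply the same replacement to the terms involving $f'''$. This gives
$$\bE[f(\Delta_j)\mid\cF_{t_{j-1}}]=\bE f(\sqrt vG)+\frac{\kappa'}6\bE f'''(\sqrt vG)+O\big(m\|f^{(4)}\|_\infty+m^2\|f^{(6)}\|_\infty\big).$$
The same argument, taken to second order, applies to $f'$. Since $w=o(\sqrt m)$, we obtain, uniformly in the past,
\begin{equation}\label{edge}
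\bE[f(\Delta_j)\mid\cF_{t_{j-1}}]=\bar f(0)+\eta+o(1),\qquad \bE[f'(\Delta_j)\mid\cF_{t_{j-1}}]=O(m^{-1/2}).
\end{equation}

Let $H_j=\sum_{i\le j}f'(\Delta_i)$, and let $\bar H_j$ be the point of $[-\Lambda\sqrt J,\Lambda\sqrt J]$ nearest to $H_j$. Define the score
$$F(S)=\sum_{j=1}^J\big[\bar H_{j-1}\Delta_j+f(\Delta_j)-\bar f(0)\big].$$
By \eqref{edge}, $\bE F(S)=(\eta+o(1))J$. We have $|f(\Delta_j)-\bar f(0)|\le C(|\Delta_j|+\sqrt m)$. Hence Azuma's inequality gives
\begin{equation}\label{mom}
\|F(S)\|_{L^q}\le C\sqrt q\,\Lambda J\sqrt m,\qquad q\ge2.
\end{equation}
For $q=\Lambda$, this bound is $CK/\sqrt\Lambda$. Also, $f'$ is bounded, and by \eqref{edge} the total drift of $H$ is $O(J/\sqrt m)=o(\sqrt J)$. By Azuma's and Markov's inequalities, outside an event of negligible probability we have
\begin{itemize}
\item[(c)] $\bar H_j=H_j$ for all $j\le J$, and $|F(S)|\le K$.
\end{itemize}
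Let $\cT$ be the finite set of paths of our strategy on $[0,n']$ that satisfy (a), (b) and (c). Then $\bP(S\notin\cT)$ is negligible. By \eqref{mom}, for large $n$,
\begin{equation}\label{gain}
\bE[F(S);\,S\in\cT]\ge\eta J/2 .
\end{equation}

\emph{Step 3: no diffusion earns this score.} For a continuous path $x$, define $\bar H_j(x)$ as above, with $\hat S_i(x)$ in place of $S_{t_i}$. Set
$$\hat F(x)=\sum_{j=1}^J\Big[\bar H_{j-1}(x)(x_{s_j}-x_{s_{j-1}})+f\big(x_{s_j}-\hat S_{j-1}(x)\big)-\bar f\big(x_{s_{j-1}}-\hat S_{j-1}(x)\big)\Big].$$
A controlled diffusion $X$ is a martingale with $\dd\qv X_t\le\sigma_2^2\dd t$. Both $\bar H_{j-1}(X)$ and $\hat S_{j-1}(X)$ are known at time $s_{j-1}$, and $s_j-s_{j-1}=m$. Apply It\^o's formula to the heat extension of $f$ with variance rate $\sigma_2^2$, which is convex. It shows that each summand has nonpositive conditional mean. Thus $\bE\hat F(X)\le0$.

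By \eqref{expo}, the bound \eqref{mom} also holds for $\hat F(X)$. Taking $q=\Lambda$, we conclude that for large $n$ and every controlled diffusion,
\begin{equation}\label{fair}
\bE\big(2K+\hat F(X)\big)^+\le2K+1 .
\end{equation}

Now let $S\in\cT$ and $|x-S|\le\delta$ on $[0,n']$. Put $u_j=x_{s_j}-S_{t_j}$. By \eqref{decode} and (c), the $j$th summand of $\hat F(x)$ equals
$$H_{j-1}(\Delta_j+u_j-u_{j-1})+f(\Delta_j+u_j)-\bar f(u_{j-1}).$$
Convexity gives $f(\Delta_j+u_j)\ge f(\Delta_j)+(H_j-H_{j-1})u_j$. Since $\bar f'(0)=0$, we also have $\bar f(u_{j-1})\le\bar f(0)+CU^2/\sqrt m$. The terms linear in $u$ telescope, and so
\begin{equation}\label{compare}
\hat F(x)\ge F(S)+H_Ju_J-\frac{CJU^2}{\sqrt m}\ge F(S)-\frac{CJ}\Lambda .
\end{equation}
Here we used $|H_Ju_J|\le\Lambda\sqrt J\,U\le J/\Lambda$.

\emph{Step 4: from the score to an event.} Let $T=1-n'/n$. Let $\Psi(y)$ be the maximal probability that a controlled diffusion gains at least $-y\sqrt n$ during $[n',n]$. This is McNamara's problem. By \cite[Theorem 6.1 and Example 5.2]{CWZ},
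$$\Psi(y)=\begin{cases}
\dfrac{2\sigma_2}{\sigma_1+\sigma_2}\,\bP\big(\sigma_2\sqrt T\,G\le y\big),&y\le0,\\[2ex]
1-\dfrac{2\sigma_1}{\sigma_1+\sigma_2}\,\bP\big(\sigma_1\sqrt T\,G> y\big),&y\ge0.
\end{cases}$$
In particular, $\Psi$ is an increasing bijection from $\bR$ onto $(0,1)$, with a Lipschitz constant that is bounded in $n$. For $S\in\cT$, define $y(S)$ by
$$\Psi(y(S))=\frac12+\frac{F(S)}{4K}.$$
Let $A$ be the closed set of paths $x$ that agree on $[0,n']$ with some $S\in\cT$ and satisfy $x_n-x_{n'}\ge-y(S)\sqrt n$. Let $A_n$ be its rescaling to $[0,1]$.

Let the walk follow the strategy of Step 1 until time $n'$. Apply Theorem \ref{values} to the remaining $n-n'$ steps. On $\{S\in\cT\}$, the walk can then finish in $A$ with conditional probability at least $\Psi(y(S))-Cn^{-1/3}\Lambda$. By \eqref{gain},
\begin{equation}\label{Vn}
V_n(A_n)\ge\frac12+\frac{\eta J}{8K}-Cn^{-1/3}\Lambda .
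\end{equation}

Conversely, suppose that $X\in A^\delta$. Then there is $S\in\cT$ such that $|X-S|\le\delta$ on $[0,n']$ and $X_n-X_{n'}\ge-y(S)\sqrt n-2\delta$. By \eqref{decode}, all paths in $\cT$ that are within $\delta$ of $X$ on $[0,n']$ have the same score. Hence $y(S)$ is determined at time $n'$. Conditioning at that time, and using \eqref{compare} and \eqref{fair}, we get
\begin{equation}\label{Vd}
\bP(X\in A^\delta)\le\frac{\bE(2K+\hat F(X))^++CJ/\Lambda}{4K}+Cr_n\le\frac12+\frac{CJ}{\Lambda K}+Cr_n .
\end{equation}
By \eqref{param}, \eqref{Vn} and \eqref{Vd}, we have $V_n(A_n)-V(A_n^{r_n})\ge cn^{-1/3}\Lambda^3\ge n^{-1/3}$ for large $n$.
\end{proof}

\begin{remark}
Consider a forager with initial reserve $x$, who must avoid starvation and finish with at least $a$. Its survival event is
$$A_x=\{\omega:\ x+\omega_t\ge0\text{ for all }t\le1,\ \ x+\omega_1\ge a\}.$$
Since $A_x^\rho\subset A_{x+\rho}$, Theorem \ref{values} gives
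$$V(A_{x-\rho_n})-n^{-p}\le V_n(A_x)\le V(A_{x+\rho_n})+n^{-p}.$$
Up to the probability $n^{-p}$, using the diffusion model therefore amounts to changing the initial reserve by at most $\rho_n$.
\end{remark}

\begin{remark}
Theorem \ref{lower} concerns the worst case over path events. We do not claim that $1/3$ is the best exponent for a fixed event such as $A_x$, or for Lipschitz functionals. We also leave open the best exponent when the volatilities agree and the drifts differ, and the case of distinct dynamics in higher dimensions.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, Koml\'os--Major--Tusn\'ady approximation under dependence, \emph{Ann. Probab.} 42 (2014), 794--817.
\bibitem{Bony} J.-M. Bony, Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires, \emph{Ann. Sci. \'Ecole Norm. Sup.} 14 (1981), 209--246.
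\bibitem{CEZ} Z. Chen, L. G. Epstein and G. Zhang, A central limit theorem, loss aversion and multi-armed bandits, \emph{J. Econom. Theory} 209 (2023), 105645.
\bibitem{CWZ} Z. Chen, P. Wu and X. Zhou, Optimal state equation for the control of a diffusion with two distinct dynamics, arXiv:2404.07618 (2024).
\bibitem{dlP} V. H. de la Pe\~na, A general class of exponential inequalities for martingales and ratios, \emph{Ann. Probab.} 27 (1999), 537--564.
\bibitem{Dol} Y. Dolinsky, Numerical schemes for $G$-expectations, \emph{Electron. J. Probab.} 17 (2012), no. 98.
\bibitem{DNS} Y. Dolinsky, M. Nutz and H. M. Soner, Weak approximation of $G$-expectations, \emph{Stochastic Process. Appl.} 122 (2012), 664--675.
\bibitem{Dub} L. E. Dubins, On a theorem of Skorohod, \emph{Ann. Math. Statist.} 39 (1968), 2094--2097.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48 (2020), 2494--2524.
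\bibitem{FKS} X. Fang, Y. Koike and Z.-Y. Su, Martingale central limit theorems in $p$-Wasserstein distance, arXiv:2609.11557 (2026).
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{HM} A. I. Houston and J. M. McNamara, The choice of two prey types that minimises the probability of starvation, \emph{Behav. Ecol. Sociobiol.} 17 (1985), 135--141.
\bibitem{Kie} J. Kiefer, On the deviations in the Skorokhod--Strassen approximation scheme, \emph{Z. Wahrsch. Verw. Gebiete} 13 (1969), 321--332.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF, I and II, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131, and 34 (1976), 33--58.
\bibitem{Kry} N. V. Krylov, On Shige Peng's central limit theorem, \emph{Stochastic Process. Appl.} 130 (2020), 1426--1434.
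\bibitem{McN} J. M. McNamara, Control of a diffusion by switching between two drift-diffusion coefficient pairs, \emph{SIAM J. Control Optim.} 22 (1984), 87--94.
\bibitem{MR} F. Merlev\`ede and E. Rio, Strong approximation for additive functionals of geometrically ergodic Markov chains, \emph{Electron. J. Probab.} 20 (2015), no. 14.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{Song} Y. Song, A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem, arXiv:2610.15419 (2026).
\bibitem{Str} V. Strassen, Almost sure behavior of sums of independent random variables and martingales, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II (1967), 315--343.
\bibitem{Tan} X. Tan, Discrete-time probabilistic approximation of path-dependent stochastic control problems, \emph{Ann. Appl. Probab.} 24 (2014), 1803--1834.
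\bibitem{Zai} A. Yu. Zaitsev, Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments, \emph{ESAIM Probab. Stat.} 2 (1998), 41--108.
\end{thebibliography}

\end{document}
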